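\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Prox-NAG-GS: A Short Proof of Linear Convergence by Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prox-NAG-GS is a two-sequence method for minimizing $F=f+r$, with $f$ smooth and $r$ convex.
Wiykiynyuy, Ekuri and Leplat proved that it converges linearly on strongly convex problems
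whenever its curvature parameter is no smaller than the smoothness constant of $f$. Most of
their proof is spent on a mismatch term, which arises because the gradient is taken on one
sequence and the proximal step updates the other. We give a proof in which this term never
appears. The proximal step is the exact minimization of a strongly convex upper bound on $F$,
and the contraction follows by comparing two values of this upper bound. We obtain the whole
theorem, with the same hypotheses, Lyapunov functions and contraction factor. In the convex
case, a third value of the same upper bound gives an $O(1/k)$ rate for the last iterate, which
the original analysis left open.
\end{abstract}

\noindent\textbf{Keywords:} Composite optimization; Prox-NAG-GS; majorization-minimization;
linear convergence; last-iterate convergence

\section{Introduction}

Regularized and constrained estimation problems are often written as
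\begin{equation}
\label{eq:problem}
    \min_{x\in\R^d} F(x):=f(x)+r(x),
\end{equation}
where the smooth function $f$ is accessed through its gradient and the convex function $r$
through its proximal operator. The proximal-gradient method for~\eqref{eq:problem} has a very
short analysis, because each of its steps minimizes a strongly convex function that lies
above $F$.

Wiykiynyuy, Ekuri and Leplat~\cite{WEL} recently proposed a semi-implicit method
for~\eqref{eq:problem}, called Prox-NAG-GS. One step involves three new points: the gradient
is computed at $x_{k+1}$, the proximal quadratic is centered at $z_{k+1}$, and the output is
$v_{k+1}$. Their main theorem is a linear contraction in the strongly convex case, valid when
the curvature parameter $\hmu$ of the method is at least the smoothness constant $L$. The
proof runs through seven lemmas and two propositions. Its central task is to absorb the
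mismatch term $\frac L2\norm{v_{k+1}-x_{k+1}}^2$ into two negative squares.

It is natural to ask whether this work is needed. We show that it is not. Since $z_{k+1}$ is
an average of $x_{k+1}$ and $v_k$, the proximal quadratic equals, up to a constant, a
quadratic centered at $x_{k+1}$ plus a quadratic centered at $v_k$. The first of these has
curvature exactly $\hmu$. When $\hmu\ge L$, it lifts the linearization of $f$ above $f$.
Prox-NAG-GS therefore also minimizes an upper bound on $F$ at each step.

This note makes two contributions.
\begin{enumerate}
    \item[(i)] We prove the linear convergence theorem \cite[Theorem~1]{WEL} in full, from one
    short lemma and two textbook inequalities. No result of~\cite{WEL} is assumed.
    \item[(ii)] In the convex case, we use the same lemma to prove an $O(1/k)$ bound on
    $F(v_k)-\min F$. The rates in \cite[Theorem~2]{WEL} concern the best and the averaged
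    iterates, and \cite[Remark~5]{WEL} leaves the rate of the last iterate open.
\end{enumerate}

Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:setting} states
the assumptions and the iteration. Section~\ref{sec:analysis} contains the proofs, first for
strongly convex problems and then for convex ones. Section~\ref{sec:conclusion} closes with
the limits of the argument.

\subsection{Related work}
\label{sec:related}

\paragraph{Proximal-gradient methods and majorization.}
Quadratic upper models underlie the standard analyses of proximal-gradient
methods~\cite{BeckTeboulle,Nesterov}. The closest model for our argument is Mairal's lemma on
first-order surrogates \cite[Lemma~2.1]{Mairal}, and the chain of
inequalities~\eqref{eq:chain} below follows its proof. His surrogates are tangent to the
objective at a reference point. Ours need not touch the objective anywhere, but the chain
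still goes through. Subproblems with two quadratic centers are also known, for instance from
the accelerated method of Ghadimi and Lan~\cite{GhadimiLan}. There the quadratic at the
gradient point is weighted by the strong convexity constant, so it belongs to a lower model
of $f$.

\paragraph{Last-iterate rates for inertial methods.}
Non-ergodic rates for the heavy-ball method and for inertial proximal-gradient methods on
convex problems are studied in~\cite{SunHB,SunProx}. As is usual in that literature, we work
with the objective gap plus a correction that makes it monotone. Our correction is a Bregman
distance, which we handle with the three-point identity of Chen and
Teboulle~\cite{ChenTeboulle}.

\paragraph{NAG-GS and its proximal extension.}
The Gauss-Seidel discretization behind the method appears in Luo and Chen~\cite{LuoChen}.
Leplat et al.~\cite{NAGGS} study it under the name NAG-GS and show that it can be rewritten as
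a heavy-ball iteration. The proximal extension, the Lyapunov function and the statement of
Theorem~\ref{thm:linear} are due to~\cite{WEL}, whose proof is the only earlier one known to
us. What we add is the observation that the method minimizes a majorant, and the consequences
of this observation.

\section{Composite problem and Prox-NAG-GS}
\label{sec:setting}

\subsection{Problem class}

We work under the two sets of hypotheses of~\cite{WEL}.

\begin{assumption}[Convex case]
\label{ass:convex}
The function $f:\R^d\to\R$ is convex with an $L$-Lipschitz gradient,
$r:\R^d\to\R\cup\{+\infty\}$ is a proper closed convex function, and $F=f+r$ attains its
minimum $F^\star$ at a point $x^\star$.
\end{assumption}

\begin{assumption}[Strongly convex case]
\label{ass:strong}
In addition to Assumption~\ref{ass:convex}, the functions $f$ and $F$ are strongly convex,
with constants $\mu_f>0$ and $\mu_F>0$ respectively.
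\end{assumption}

Under Assumption~\ref{ass:convex} alone, we put $\mu_f=0$. We need two textbook inequalities.
The first, obtained by integrating $\nabla f$ along a segment, is
\begin{equation}
\label{eq:taylor}
    \frac{\mu_f}{2}\norm{u-x}^2
    \le f(u)-f(x)-\ip{\nabla f(x)}{u-x}
    \le \frac L2\norm{u-x}^2
    \qquad (u,x\in\R^d).
\end{equation}
The second says that a proper $m$-strongly convex function $\phi$ with minimizer $p$ satisfies
\begin{equation}
\label{eq:growth}
    \phi(p)+\frac m2\norm{u-p}^2\le\phi(u)
    \qquad (u\in\R^d).
\end{equation}
To see this, write
$\phi(p)\le\phi((1-t)p+tu)\le(1-t)\phi(p)+t\phi(u)-\frac m2t(1-t)\norm{u-p}^2$,
subtract $(1-t)\phi(p)$, divide by $t$, and let $t\downarrow0$.

\subsection{The algorithm}

For $\lambda>0$, let
\[
    \prox_{\lambda r}(w):=\argmin_{u\in\R^d}
    \Big\{r(u)+\frac1{2\lambda}\norm{u-w}^2\Big\}.
\]
Fix $a\in(0,1)$, $\hmu>0$ and arbitrary starting points $x_0,v_0\in\R^d$. The theorems
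of~\cite{WEL} concern the deterministic iteration with constant parameters,
\begin{equation}
\label{eq:iteration}
\begin{aligned}
    x_{k+1}&=(1-a)x_k+av_k,\\
    z_{k+1}&=(1-a)v_k+ax_{k+1},\\
    v_{k+1}&=\prox_{\frac{a}{\hmu}r}\Big(z_{k+1}-\frac{a}{\hmu}\nabla f(x_{k+1})\Big).
\end{aligned}
\end{equation}

\section{Convergence analysis}
\label{sec:analysis}

We first identify the upper bound that $v_{k+1}$ minimizes, and then deduce linear
convergence. That proof is complete at the end of Theorem~\ref{thm:linear}.
Section~\ref{sec:convex} treats the convex case and is not needed for it.

In the whole section, Assumption~\ref{ass:convex} holds, the iterates are given
by~\eqref{eq:iteration}, and $\hmu\ge L$. As in~\cite{WEL}, we write
\[
    b:=\frac{\hmu}{2a},\qquad
    \beta:=\frac{\hmu-\mu_f}{2},\qquad
    V_k:=\norm{v_k-x^\star}^2,\qquad
    X_k:=\norm{x_k-x^\star}^2.
\]
Since $0\le\mu_f\le L\le\hmu$, we have $0\le\beta\le ab$. The value $F(v_k)$ is finite for
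$k\ge1$. If $F(v_0)=+\infty$, the bounds that contain it on the right-hand side hold trivially.

\subsection{A one-step inequality}

Let
\[
    e(u,x):=f(x)+\ip{\nabla f(x)}{u-x}+\frac{\hmu}{2}\norm{u-x}^2-f(u)
\]
be the error at $u$ of the quadratic model of $f$ built at $x$. By~\eqref{eq:taylor} and
$\hmu\ge L$,
\begin{equation}
\label{eq:error}
    0\le e(u,x)\le\beta\norm{u-x}^2.
\end{equation}
In particular, $F$ is bounded above by
\[
    \Phi_k(u):=F(u)+e(u,x_{k+1})+b(1-a)\norm{u-v_k}^2.
\]

\begin{lemma}[The proximal step minimizes a majorant]
\label{lem:majorant}
For every $k\ge0$, the point $v_{k+1}$ minimizes $\Phi_k$, and
\begin{equation}
\label{eq:chain}
    F(v_{k+1})+bV_{k+1}
    \le\Phi_k(v_{k+1})+bV_{k+1}
    \le\Phi_k(x^\star)
    \le F^\star+\beta X_{k+1}+b(1-a)V_k.
\end{equation}
\end{lemma}

\begin{proof}
The term $f(u)$ cancels in $\Phi_k(u)$, so $\Phi_k-r$ is a quadratic function. Since
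$\hmu=2ab$, its gradient at $u$ is
\[
    \nabla f(x_{k+1})+2ab(u-x_{k+1})+2b(1-a)(u-v_k)=2b(u-w),
    \qquad w:=z_{k+1}-\frac a{\hmu}\nabla f(x_{k+1}).
\]
Hence $\Phi_k(u)=r(u)+b\norm{u-w}^2+\text{constant}$. This function is $2b$-strongly convex,
and its minimizer is $\prox_{\frac a{\hmu}r}(w)=v_{k+1}$. The middle inequality
in~\eqref{eq:chain} is therefore~\eqref{eq:growth}, and the outer two follow
from~\eqref{eq:error}.
\end{proof}

\subsection{Strongly convex case: linear rate}

\begin{theorem}[Linear convergence; {\cite[Theorem~1]{WEL}}]
\label{thm:linear}
Let Assumption~\ref{ass:strong} hold, and run~\eqref{eq:iteration} with $a\in(0,1)$ and
$\hmu\ge L$. The numbers $c$ satisfying
\begin{equation}
\label{eq:c}
    \frac{\beta(1-a)}{a}<c<\frac{\hmu+\mu_F}{2a}-\beta
\end{equation}
form a nonempty interval of positive reals. For any such $c$, set
\[
    \mathcal L_k:=F(v_k)-F^\star+bV_k+cX_k,
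    \qquad
    \theta:=\max\left\{
        \frac{b(1-a)+a(\beta+c)}{b+\mu_F/2},\
        \frac{(1-a)(\beta+c)}{c}
    \right\}.
\]
Then $\theta<1$, and $\mathcal L_{k+1}\le\theta\mathcal L_k$ for all $k\ge0$. In particular,
\[
    F(v_k)-F^\star\le\mathcal L_0\theta^k,\qquad
    \norm{v_k-x^\star}^2\le\frac{\mathcal L_0}{b}\theta^k,\qquad
    \norm{x_k-x^\star}^2\le\frac{\mathcal L_0}{c}\theta^k.
\]
\end{theorem}

\begin{proof}
Condition~\eqref{eq:c} can be rewritten as
\[
    \beta<a(\beta+c)<ab+\mu_F/2.
\]
Because $0\le\beta\le ab$, it has solutions, and all of them are positive. The right
inequality says that the first ratio in $\theta$ is below one, and the left inequality says
the same of the second ratio.

Convexity of the squared norm gives $X_{k+1}\le(1-a)X_k+aV_k$. We apply, in this order,
inequality~\eqref{eq:chain}, this bound, the definition of $\theta$, and~\eqref{eq:growth}
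for $F$:
\begin{align*}
    \mathcal L_{k+1}
    &\le b(1-a)V_k+(\beta+c)X_{k+1}\\
    &\le\big[b(1-a)+a(\beta+c)\big]V_k+(1-a)(\beta+c)X_k\\
    &\le\theta\Big[\frac{\mu_F}{2}V_k+bV_k+cX_k\Big]
    \le\theta\mathcal L_k.
\end{align*}
Thus $\mathcal L_k\le\mathcal L_0\theta^k$, and the same bound holds for each of the
nonnegative terms $F(v_k)-F^\star$, $bV_k$ and $cX_k$.
\end{proof}

\begin{remark}[Comparison with the original proof]
The inequality between the two ends of~\eqref{eq:chain} is \cite[Proposition~2]{WEL}, and our
passage from it to the contraction is a condensed form of \cite[Lemma~7]{WEL}. The
simplification lies in how that inequality is reached. In~\cite{WEL}, the quadratic stays
centered at $z_{k+1}$. One then has to expand $\norm{x^\star-z_{k+1}}^2$, carry the three
quantities
\[
    \norm{x_k-v_k}^2,\qquad\norm{v_{k+1}-z_{k+1}}^2,\qquad\norm{v_{k+1}-x_{k+1}}^2,
\]
relate them through kinematic identities, and eliminate them with a weighted Young inequality.
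Lemma~\ref{lem:majorant} starts from the same properties of $f$ and $r$ and needs none of these
steps. It also explains the hypothesis $\hmu\ge L$ as the usual condition for a quadratic
model to lie above $f$.
\end{remark}

\begin{remark}[An explicit factor]
Since $r$ is convex, we may take $\mu_F=\mu_f$. Let $q:=a\mu_f/\hmu\in(0,a]$ and $c:=b(1-a)$.
Then $\beta=b(a-q)$ and $\beta+c=b(1-q)$, so~\eqref{eq:c} holds. The two ratios in $\theta$
are $(1-aq)/(1+q)$ and $1-q$. The first is at most the second because $q\le a$. Hence
$\theta=1-a\mu_f/\hmu$ for this choice.
\end{remark}

\subsection{Convex case: last-iterate rate}
\label{sec:convex}

So far we have compared $\Phi_k(v_{k+1})$ with $\Phi_k(x^\star)$. We now compare it with
$\Phi_k(v_k)$ as well. This shows that the corrected gap
\[
    H_k:=F(v_k)-F^\star+e(v_k,x_k)
\]
is monotone.

\begin{lemma}[Monotonicity of the corrected gap]
\label{lem:monotone}
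For every $k\ge0$,
\[
    H_{k+1}\le\Phi_k(v_{k+1})-F^\star\le H_k.
\]
\end{lemma}

\begin{proof}
The first inequality follows by dropping the last term in the definition of $\Phi_k$. By
Lemma~\ref{lem:majorant},
\[
    \Phi_k(v_{k+1})\le\Phi_k(v_k)=F(v_k)+e(v_k,x_{k+1}),
\]
so it remains to show that $e(v_k,x_{k+1})\le e(v_k,x_k)$. Put
$h:=\frac{\hmu}{2}\norm{\cdot}^2-f$. Then $e(u,x)=h(u)-h(x)-\ip{\nabla h(x)}{u-x}$, and $h$ is
convex because $e\ge0$. Expanding the three values of $e$ gives
\[
    e(v_k,x_k)-e(v_k,x_{k+1})
    =e(x_{k+1},x_k)+\ip{\nabla h(x_{k+1})-\nabla h(x_k)}{v_k-x_{k+1}}.
\]
Since $v_k-x_{k+1}=\frac{1-a}{a}(x_{k+1}-x_k)$ and $\nabla h$ is monotone, both terms on the
right are nonnegative.
\end{proof}

\begin{theorem}[Last iterate in the convex case]
\label{thm:convex}
Let Assumption~\ref{ass:convex} hold, and run~\eqref{eq:iteration} with $a\in(0,1)$ and
$\hmu\ge L$. Set $W_k:=bV_k+b(1-a)X_k$. Then
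\begin{equation}
\label{eq:descent}
    H_{k+1}+W_{k+1}\le W_k-\frac{\hmu(1-a)}{2}\norm{x_k-v_k}^2
    \qquad(k\ge0),
\end{equation}
and
\begin{equation}
\label{eq:last}
    F(v_k)-F^\star\le\frac{W_0}{k}
    =\frac{\hmu}{2ak}\Big(\norm{v_0-x^\star}^2+(1-a)\norm{x_0-x^\star}^2\Big)
    \qquad(k\ge1).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality of Lemma~\ref{lem:monotone}, together with~\eqref{eq:chain} and
$\beta\le ab$, gives
\[
    H_{k+1}+bV_{k+1}\le abX_{k+1}+b(1-a)V_k.
\]
Adding $b(1-a)X_{k+1}$ to both sides yields $H_{k+1}+W_{k+1}\le bX_{k+1}+b(1-a)V_k$. This
is~\eqref{eq:descent}, because expanding the square gives
\[
    X_{k+1}=(1-a)X_k+aV_k-a(1-a)\norm{x_k-v_k}^2.
\]
Summing~\eqref{eq:descent} shows that $H_1+\dots+H_k\le W_0$. By Lemma~\ref{lem:monotone},
each term of this sum is at least $H_k$, and $H_k\ge F(v_k)-F^\star$ by~\eqref{eq:error}.
This proves~\eqref{eq:last}.
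\end{proof}

\begin{remark}[Best and averaged iterates]
The energy used in \cite[Theorem~2]{WEL} is $\mathcal E_k=F(v_k)-F^\star+W_k$. Since
$\mathcal E_{k+1}\le H_{k+1}+W_{k+1}$, inequality~\eqref{eq:descent} implies the descent
inequality of that theorem. Its other conclusions follow from this by summation and Jensen's
inequality.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

When $\hmu\ge L$, each step of Prox-NAG-GS minimizes a strongly convex majorant of the
objective. Comparing the minimum of this majorant with its value at a solution proves the
linear convergence theorem of~\cite{WEL}, with no mismatch term to estimate. Comparing it also
with the value at the previous proximal iterate gives an $O(1/k)$ last-iterate rate for convex
problems.

The argument is limited to exact gradients and to $\hmu\ge L$. For smaller $\hmu$, the point
$v_{k+1}$ still minimizes $\Phi_k$, but $\Phi_k$ need not lie above $F$. Treating that regime,
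or obtaining accelerated rates, would require a further idea.

\end{document}
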